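# Interpolation by neural networks with finitely many fixed centres in the metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feed-forward neural networks (FNNs) that see the input only through its distances to some centres, and ask whether the centres can be fixed before the data are known. For $d\ge2$ and every irrational $p>1$, there are $d(d+1)(4d+3)+1$ centres in $\ell_p^d$ with which every finite data set in the unit cube, of any size, is interpolated exactly. For certain translation-invariant metrics arbitrarily close to the Euclidean one, $2d+1$ centres are enough. For the Euclidean metric no finite set is. In both positive cases, every bounded function on the cube is a sum of bounded functions of the distances to the centres. In particular, Kolmogorov's superposition formula with $2d+1$ terms holds with entire inner functions, provided the outer functions are only required to be bounded. These outer functions cannot always be chosen measurable.

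*Keywords:* Neural networks; Exact interpolation; Metric space; Kolmogorov superposition; Ax's theorem

## 1. Introduction

Let $(X,\rho)$ be a metric space and $\Omega\subset X$. Fix points $\xi_1,\dots,\xi_k\in X$, called *centres*, and write $\rho_i(x)=\rho(\xi_i,x)$. We consider FNNs

$$N(x)=\sum_{j}c_j\,\sigma\big(w_j\,\rho_{i(j)}(x)+b_j\big),\tag{1}$$

in which the first layer computes the $k$ distances and each neuron receives one of them. Given samples

$$(x_1,y_1),\dots,(x_n,y_n)\in\Omega\times\mathbb R\tag{2}$$

with distinct nodes, $N$ is an *exact interpolation FNN* if $N(x_j)=y_j$ for all $j$.

Interpolation FNNs in $\mathbb R^d$ are classical [1,2]. Cao, Lin and Xu [3] carried them over to metric spaces with a single centre. That centre must lie at different distances from all the nodes, so the first layer depends on the data. Can one finite set of centres serve for all sample sets at once? The question is governed by the linear superpositions

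$$f(x)=\sum_{i=1}^k g_i(\rho_i(x)),\qquad x\in\Omega.\tag{3}$$

If linear functionals on $\mathbb R^d$, $d\ge 2$, replace the distances, the answer is no: any $k$ of them fail on some set of at most $2^k$ nodes [4,5]. The growth with $n$ of the number of projections needed is studied in [5–7], and a related problem for Euclidean distances in [8].

A number of terms independent of the data is provided by Kolmogorov's theorem [9]. It represents every continuous function on $[0,1]^d$ as

$$\sum_{i=1}^{2d+1}g_i\Big(\sum_{l=1}^d\psi_{il}(x_l)\Big)$$

with fixed continuous inner functions $\psi_{il}$ and continuous outer functions $g_i$. Sprecher [10] used shifts and multiples of one inner function, Ostrand [11] treated compact metric spaces, and Sternfeld [12] proved that $2d+1$ is optimal for $d\geq2$. The same inner functions represent bounded and even arbitrary functions [13,14]. They can be made Lipschitz [15], but by the theorem of Vitushkin and Henkin [16,17] they cannot be continuously differentiable. This is a standard objection to their use in neural networks [18]. Sternfeld [19] showed by examples that representability of all bounded functions is in general weaker than that of all continuous ones. We know of no earlier finite family of smooth inner functions on a cube of dimension $d\geq2$ that interpolates on every finite set.

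We show that such families exist, and that they can consist of distance functions. Let $d\ge2$ and $\Omega=[0,1]^d$.

- For every irrational $p>1$ there are $k=d(d+1)(4d+3)+1$ centres, lying outside $\Omega$, such that every function on $\Omega$ has the form
$$f(x)=\sum_{i=1}^k g_i\big(\|x-\xi_i\|_p\big).$$
- There is an entire function $\psi$, independent of $d$, such that every function on $\Omega$ has the form
$$f(x)=\sum_{i=1}^{2d+1}g_i\Big(\sum_{l=1}^d\psi(x_l+2l+i)\Big).\tag{4}$$
The inner sums are squared distances in an almost Euclidean metric.

In both cases one can take $\sup|g_i|\le\sup|f|$. It follows that any $n$ samples are interpolated exactly by a network (1) with $n$ neurons and these fixed centres, for all the usual activation functions.

Section 2 reduces representation and interpolation to a count of distinct distances. Section 3 proves (4). Section 4 proves the result for $\ell_p^d$, our main theorem, by means of Ax's theorem. Section 5 shows that the conclusions fail for the Euclidean metric, and that the bounded representation fails with measurable outer functions or on the whole space.

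## 2. Interpolation FNNs with separating centres

Let $m\ge0$ be an integer. We call the centres *$m$-separating on $\Omega$* if

$$\sum_{i=1}^k|\rho_i(S)|\ge(k-m)|S|\quad\text{for every finite }S\subset\Omega,\tag{5}$$

where $|\cdot|$ denotes cardinality. To verify (5), it suffices to find sets $S_i\subset S$ such that $\rho_i$ is injective on $S_i$ and each point of $S$ is missing from at most $m$ of them. This is the covering pattern of [9,11], except that the sets may depend on $S$.

The next proposition uses the duality argument of [13].

**Proposition 1.** *Suppose that the centres are $m$-separating on $\Omega$ and $k\ge2m+1$. Then every $f:\Omega\to\mathbb R$ has the form (3). If $f$ is bounded, one can take $\sup|g_i|\le\sup|f|$ for all $i$.*

**Proof.** Let $\mu:\Omega\to\mathbb R$ have finite support, and put $\mu_i(r)=\sum_{\rho_i(x)=r}\mu(x)$. Then

$$|\mu_i(r)|\ge2\max_{\rho_i(x)=r}|\mu(x)|-\sum_{\rho_i(x)=r}|\mu(x)|.$$

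With $S^t=\{x:|\mu(x)|>t\}$, the sum of the maxima over $r$ equals $\int_0^\infty|\rho_i(S^t)|\,dt$. Hence (5) gives

$$\sum_{i=1}^k\|\mu_i\|_1\ge2(k-m)\|\mu\|_1-k\|\mu\|_1\ge\|\mu\|_1.$$

Therefore $\Lambda(\mu_1,\dots,\mu_k)=\sum_xf(x)\mu(x)$ is a well-defined linear functional. Extend it linearly to all $k$-tuples of finitely supported functions on $\mathbb R$. If $f$ is bounded, the Hahn–Banach theorem gives an extension of norm at most $\sup|f|$ with respect to the norm $\sum_i\|\cdot\|_1$.

Let $g_i(r)$ be the value of $\Lambda$ on the unit mass at $r$ in the $i$th component. Taking for $\mu$ the unit mass at $x$ gives (3). □

Recall that $\sigma$ is sigmoidal if $\sigma(t)\to0$ as $t\to-\infty$ and $\sigma(t)\to1$ as $t\to\infty$. As in [3], put

$$\delta_\sigma(A)=\sup_{t\ge A}\max\{|1-\sigma(t)|,|\sigma(-t)|\}.$$

**Theorem 1.** *Suppose that the centres are $m$-separating on $\Omega$ and $k\ge2m+1$. Let (2) be any sample set and $M=\max_j|y_j|$.*

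(i) *If $\sigma$ is bounded and sigmoidal, then for each $A>0$ there is an FNN $N^A$ of the form (1), with at most $kn$ neurons and all $|c_j|\le2M$, such that*

$$|N^A(x_j)-y_j|\le2knM\,\delta_\sigma(A),\qquad 1\le j\le n.$$

(ii) *If $\sigma$ is bounded and sigmoidal, or continuous and not a polynomial, then there is an exact interpolation FNN of the form (1) with $n$ neurons.*

**Proof.** Proposition 1 gives functions $g_i$ bounded by $M$ with $\sum_ig_i(\rho_i(x_j))=y_j$. Only finitely many of their values matter, and these can be found by linear programming.

(i) We apply a staircase construction like that of [2,3] at each centre. Let $r_{i1}<\dots<r_{in_i}$ be the values of $\rho_i$ at the nodes, and let $r_{i0}=r_{i1}-1$. Put $c_{i1}=g_i(r_{i1})$, and $c_{iq}=g_i(r_{iq})-g_i(r_{i,q-1})$ for $q\ge2$. Define

$$N^A(x)=\sum_{i=1}^k\sum_{q=1}^{n_i}c_{iq}\,\sigma\Big(2A\,\frac{\rho_i(x)-r_{i,q-1}}{r_{iq}-r_{i,q-1}}-A\Big).$$

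At a node $x_j$, the argument of $\sigma$ is at least $A$ if $r_{iq}\le\rho_i(x_j)$, and at most $-A$ otherwise. If we replace the values of $\sigma$ by $1$ and $0$ respectively, the sum telescopes to $y_j$. Each term changes by at most $2M\delta_\sigma(A)$.

(ii) The vectors $\big(\sigma(w\rho_i(x_j)+b)\big)_{j=1}^n$, with $i,w,b$ arbitrary, span a dense subspace of $\mathbb R^n$. For sigmoidal $\sigma$ this follows from (i). For continuous non-polynomial $\sigma$, the functions $\sigma(wr+b)$ span a dense subspace of the continuous functions on any compact interval [20], so each $g_i$ can be approximated at the points $r_{iq}$. Thus the vectors span $\mathbb R^n$, and $n$ of them form a basis. □

## 3. The existence of $2d+1$ centres for an almost Euclidean metric

Fix $0<\eta<1$. Choose $\varepsilon_j$ independently and uniformly in $[0,\eta2^{-j}]$, and define

$$\psi(t)=t^2+\sum_{j=1}^\infty\varepsilon_j\Big(1-\cos\frac tj\Big),\qquad\rho(x,x')=\Big(\sum_{l=1}^d\psi(x_l-x'_l)\Big)^{1/2}.\tag{6}$$

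The function $\psi$ is entire, and $\psi'>0$ on $(0,\infty)$. We have $\psi(s-t)=\|\gamma(s)-\gamma(t)\|^2$ for the curve

$$\gamma(t)=\Big(t,\ \big(\sqrt{\varepsilon_j/2}\,\cos(t/j),\ \sqrt{\varepsilon_j/2}\,\sin(t/j)\big)_{j\ge1}\Big)$$

in Hilbert space. So $\rho$ is a translation-invariant metric on $\mathbb R^d$, and

$$\|x-x'\|_2\le\rho(x,x')\le(1+\eta)\|x-x'\|_2.$$

For a finite set $V\subset(0,\infty)$, let $q(V)$ be the number of cosets of $\mathbb Z$ that meet $V$, and let

$$R(V)=\Big\{c\in\mathbb Q^V:\sum_{v\in V}c_v\psi(v)=0\Big\}.$$

We first bound the number of such relations by a parameter count, of the kind used for embedding theorems in [21].

**Proposition 2.** *Almost surely, $\dim R(V)\le q(V)$ for all finite $V\subset(0,\infty)$.*

**Proof.** Write the points of $V$ as $v_s=t_{\alpha(s)}+n_s$, $1\le s\le N$, where $t\in\mathbb R^q$, $q=q(V)$ and $n_s\in\mathbb Z$. If the inequality fails, there is a rational $r\times N$ matrix $C$ of rank $r>q$ with

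$$C\,(\psi(v_s))_{s=1}^N=0.\tag{7}$$

There are countably many choices of $N,q,\alpha,(n_s)$ and $C$. Fix one, and let $t$ range over the open set $T$ on which the $v_s$ are positive and distinct.

For $t\in T$, the vectors $h_j(t)=(1-\cos(v_s/j))_{s=1}^N$, $j\ge1$, span $\mathbb R^N$. Indeed, if the entire function $\sum_sc_s(1-\cos v_sz)$ vanishes at every $z=1/j$, then it vanishes identically, and so $c=0$.

Hence each point of $T$ has a neighbourhood on which the vectors $Ch_j(t)$, $j\in J$, form a basis of $\mathbb R^r$ for some fixed set $J$ of $r$ indices. Fix the $\varepsilon_j$ with $j\notin J$. Then (7) expresses $(\varepsilon_j)_{j\in J}\in\mathbb R^r$ as a smooth function of $t$. Since $q<r$, the image of this function is a null set. Fubini's theorem and a countable cover of $T$ finish the proof. □

We use Rado's theorem in its defect form [22, Chapter 11]. Let $(e_v)_{v\in V}$ be a finite family of vectors, with $V$ divided into classes. Then the largest size of a linearly independent subfamily with at most one member in each class is

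$$\min_U\big(\text{number of classes in }U+\operatorname{rank}\{e_v:v\notin U\}\big),$$

where $U$ runs over all unions of classes.

**Proposition 3.** *Suppose that $\psi$ satisfies the conclusion of Proposition 2. Then every finite $V\subset(0,\infty)$ has a subset $B$, with at most one point in each coset of $\mathbb Z$, such that the numbers $\psi(v)$, $v\in V\setminus B$, are linearly independent over $\mathbb Q$.*

**Proof.** Let $e_v$ be the functional $c\mapsto c_v$ on $R(V)$, and divide $V$ according to the cosets of $\mathbb Z$. For a union $U$ of classes,

$$q(U)+\operatorname{rank}\{e_v:v\notin U\}=q(U)+\dim R(V)-\dim R(U)\ge\dim R(V).$$

So there is a set $B$, with at most one point in each class, such that $(e_v)_{v\in B}$ is a basis of the dual of $R(V)$. An element of $R(V)$ that vanishes on $B$ is therefore zero. □

**Theorem 2.** *For almost every $\psi$ in (6), the following holds for all $d$ and $k$. The centres*

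$$\xi_i=-(2+i,\ 4+i,\ \dots,\ 2d+i),\qquad1\le i\le k,$$

*are $d$-separating on $[0,1]^d$ for the metric $\rho$. In particular, Theorem 1 applies with $k=2d+1$, and every $f:[0,1]^d\to\mathbb R$ has the form (4), with $\sup|g_i|\le\sup|f|$ if $f$ is bounded.*

**Proof.** Let $S\subset[0,1]^d$ be finite. Apply Proposition 3 to

$$V=\{x_l+2l+i:\ x\in S,\ 1\le l\le d,\ 1\le i\le k\},$$

and put

$$S_i=\{x\in S:\ x_l+2l+i\notin B\text{ for all }l\}.$$

For fixed $x$ and $l$, the numbers $x_l+2l+i$ lie in one coset of $\mathbb Z$, so at most one of them is in $B$. Thus $x$ is missing from at most $d$ of the sets $S_i$.

Suppose that $x,x'\in S_i$ and $\rho_i(x)=\rho_i(x')$. By linear independence, the sets $\{x_l+2l+i\}_l$ and $\{x'_l+2l+i\}_l$ coincide. The intervals $[2l+i,2l+i+1]$, $1\le l\le d$, are disjoint, so $x=x'$. This proves (5) with $m=d$, and Proposition 1 gives (4). □

## 4. The existence of fixed centres in $\ell_p^d$

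The proof of Proposition 2 needs as many free parameters in the metric as there are relations. Now the metric is prescribed, and only the finitely many coordinates of the centres are free. We replace the parameter count by a count of transcendence degrees. Counts of this kind for irrational powers appear in Zilber's work [23].

Let $d\ge2$ and let $p>1$ be irrational. We take $\xi_i=-(a_{i1},\dots,a_{id})$, where $a=(a_{il})$ belongs to the box

$$\mathcal A=\{a\in\mathbb R^{kd}:\ 2l<a_{il}<2l+1\text{ for all }i,l\}.$$

Thus $\|x-\xi_i\|_p^p=\sum_l(x_l+a_{il})^p$ on $[0,1]^d$.

A *letter* is a pair $s=(l,t)$ with *index* $l\in\{1,\dots,d\}$ and *value* $t\in[0,1]$. The letters of a point $x$ are the pairs $(l,x_l)$. Put $v_{is}=t+a_{il}$. Since $2l<v_{is}<2l+2$, the map $s\mapsto v_{is}$ is injective for each $i$.

A *relation of colour $i$* consists of two disjoint nonempty sets of letters $L$ and $L'$, called its *sides*, with the following properties. The letters within each side have distinct indices,

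$$\sum_{s\in L}v_{is}^{\,p}-\sum_{s\in L'}v_{is}^{\,p}=0,\tag{8}$$

and no proper nonempty subsum of (8) vanishes. By the injectivity just noted, $3\le|L|+|L'|\le2d$.

The *pieces* of a relation are the two-element subsets of its sides, together with any side consisting of a single letter. Put $K=4d+4$. A *core* is a nonempty finite family of relations in which every piece of a member is a piece of members of at least $K$ different colours.

We shall prove that for almost every $a$ there is no core. Two algebraic facts are needed.

**Proposition 4** (Ax)**.** *Let $z_1,\dots,z_n$ be holomorphic germs in the variables $a=(a_1,\dots,a_N)$ at a point. Suppose that they vanish at this point and are linearly independent over $\mathbb Q$. Then*

$$\operatorname{trdeg}_{\mathbb C(a)}\mathbb C(a,z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})\ge n.$$

**Proof.** Let $\nu$ be the rank of the Jacobian matrix $(\partial z/\partial a)$ over the field of meromorphic germs. Ax's theorem [24] states that $\operatorname{trdeg}_{\mathbb C}\mathbb C(z,e^z)\ge n+\nu$.

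Choose $N-\nu$ of the variables whose differentials are linearly independent modulo the $dz_j$. The differential of every element of $\mathbb C(z,e^z)$ lies in the span of the $dz_j$. So these variables are algebraically independent over $\mathbb C(z,e^z)$, and $\operatorname{trdeg}_{\mathbb C}\mathbb C(a,z,e^z)\ge n+N$. □

**Proposition 5.** *Let $\mathbb K$ be an algebraically closed field of characteristic zero, and let $\alpha_i,\beta_i\in\mathbb K$, $1\le i\le K$, be algebraically independent over $\mathbb Q$. Let $t,t'$ belong to an extension of $\mathbb K$, with all $t+\alpha_i$ and $t'+\beta_i$ nonzero. Then the elements*

$$h_i=\frac{t+\alpha_i}{t'+\beta_i},\qquad 1\le i\le K,$$

*generate a subgroup of $\mathbb K(t,t')^*/\mathbb K^*$ of rank at least $2d\cdot\operatorname{trdeg}_{\mathbb K}\mathbb K(t,t')$.*

**Proof.** If the transcendence degree is $0$, there is nothing to prove. If it is $2$, unique factorization shows that the rank is $K\ge4d$.

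Suppose that it is $1$, so that $\mathbb K(t,t')$ is the function field of a curve. At any place $P$, the orders $\operatorname{ord}_P(t+\alpha_i)$ are all equal with at most one exception, because the $\alpha_i$ are distinct constants. The same is true of $\operatorname{ord}_P(t'+\beta_i)$. Hence

$$(\operatorname{ord}_Ph_i)_{i=1}^K=c_P(1,\dots,1)+b_P,\tag{9}$$

where $b_P$ has at most two nonzero entries. Let $J$ be the union of the supports of all the $b_P$.

We claim that at most three indices lie outside $J$. Suppose that $1,2,3,4\notin J$. Then $h_i/h_1$ has no zeros or poles for $i=2,3,4$, so it is a constant $\kappa_i\in\mathbb K^*$. Put

$$u=\frac1{t+\alpha_1},\qquad u'=\frac1{t'+\beta_1},\qquad A_i=\alpha_i-\alpha_1,\qquad B_i=\beta_i-\beta_1.$$

Then

$$1+A_iu=\kappa_i(1+B_iu'),\qquad i=2,3,4.$$

The first of these equations gives $u'=\lambda u+\mu$ with $\lambda,\mu\in\mathbb K$. Thus $u\notin\mathbb K$, since otherwise both $t$ and $t'$ would lie in $\mathbb K$. Comparing coefficients gives $A_i=\kappa_iB_i\lambda$ and $1=\kappa_i(1+B_i\mu)$, whence

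$$\frac\lambda{A_i}=\frac1{B_i}+\mu,\qquad i=2,3,4.$$

So the matrix with rows $(1,1/A_i,1/B_i)$ is singular. This contradicts the algebraic independence and proves the claim.

Thus $|J|\ge4d+1$, and the vectors $b_P$ span a space of dimension at least $2d+1$. The vectors (9) then span a space of dimension at least $2d$. This dimension is a lower bound for the rank. □

**Proposition 6.** *For almost every $a\in\mathcal A$ there is no core.*

**Proof.** The *type* of a core lists its letters with their indices $l(s)$, and the colour and sides of each relation. It omits the values $t_s$ of the letters. There are countably many types, so we fix one and suppose that it occurs for a set of $a$ which is not null.

Consider the pairs $(a,t)$, with $a\in\mathcal A$ and $-1<t_s<2$, for which all the equations (8) of this type hold and none of their proper nonempty subsums vanishes. They form a real-analytic subset of an open set, and hence a countable union of real-analytic submanifolds. By Sard's theorem, the projection of one of these submanifolds to $\mathcal A$ is a submersion at some point. We obtain analytic functions $t_s(a)$, defined near a point $a^0$, that satisfy all these conditions.

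We regard the $t_s$ as holomorphic germs at $a^0$, and work in an algebraic closure of the field of meromorphic germs. Put

$$v_{is}=t_s+a_{i,l(s)},\qquad z_{is}=\log\frac{v_{is}}{v_{is}(a^0)}.$$

Let $F_0=\mathbb C(a)$, and let $F$ be the field generated over $F_0$ by all the $t_s$. Let $Z$ be the $\mathbb Q$-span of the differences $z_{is}-z_{is'}$, where $s$ and $s'$ are letters of a common relation of colour $i$ in the core. Write

$$\tau=\operatorname{trdeg}_{F_0}F,\qquad r=\dim_{\mathbb Q}Z.$$

For a set $U$ of germs, let $e^U=\{e^z:z\in U\}$. Every element of $e^Z$ is algebraic over $F$.

*Step 1: $r\ge2d\tau$.* List the pieces of the core, with all two-letter pieces first. Let $F_j$ be generated over $F_0$ by the values of the letters in the first $j$ pieces. Every letter lies in a piece, so the last of these fields is $F$. Define the $\mathbb Q$-subspaces

$$U_j=\{z\in Z:\ e^z\text{ is algebraic over }F_j\}.$$

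It suffices to show that

$$\dim(U_j/U_{j-1})\ge2d\cdot\operatorname{trdeg}_{F_{j-1}}F_j.\tag{10}$$

Let $\mathbb K$ be the algebraic closure of $F_{j-1}$.

Suppose that the $j$th piece is $\{s,s'\}$. For $K$ different colours $i$, the space $U_j$ contains $z_{is}-z_{is'}$, whose exponential is a constant multiple of

$$\frac{t_s+a_{i,l(s)}}{t_{s'}+a_{i,l(s')}}.$$

Since $l(s)\ne l(s')$, the $2K$ shifts are distinct variables. Proposition 5 gives (10).

Suppose that the $j$th piece is $\{s\}$. We may assume that $t_s\notin\mathbb K$. For $K$ different colours $i$ there is a relation with side $\{s\}$. Its other side has at least two letters, so their values already belong to $F_{j-1}$. Hence $U_j$ contains an element whose exponential is $t_s+a_{i,l(s)}$ times an element of $\mathbb K^*$. These $K$ linear polynomials in $t_s$ are multiplicatively independent modulo $\mathbb K^*$, and (10) follows again.

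*Step 2: $r\le(2d-1)\tau$.* Put

$$\theta=\frac1{2d-1},\qquad Z_0=\{z\in Z:pz\in Z\},\qquad r_0=\dim Z_0.$$

We first prove that

$$\operatorname{trdeg}_FF(e^{pZ})\le(1-\theta)(r-r_0).\tag{11}$$

List the relations of the core. Let $Z_j$ be spanned by $Z_0$ and the differences arising from the first $j$ relations, and let $G_j=F(e^{pZ_j})$. The last $Z_j$ is $Z$. The field $G_0$ is algebraic over $F$, because $pZ_0\subset Z$. A relation has at most $2d$ letters, so $h=\dim(Z_j/Z_{j-1})$ is at most $2d-1$.

Suppose that $h>0$. Dividing the $j$th relation by one of its terms gives

$$\sum_sc_se^{p\zeta_s}=0,\qquad\zeta_s=z_{is}-z_{is_0},\quad c_s\in\mathbb R\setminus\{0\}.\tag{12}$$

Choose $w_1,\dots,w_h\in Z_j$ that form a basis modulo $Z_{j-1}$ in which all the $\zeta_s$ have integer coordinates. Group the terms of (12) according to the class of $\zeta_s$ modulo $Z_{j-1}$. This writes the left side as a Laurent polynomial in $e^{pw_1},\dots,e^{pw_h}$ with coefficients in $G_{j-1}$.

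There are at least two classes, since $\zeta_{s_0}=0$ and $h>0$. Each group is thus a proper subsum and does not vanish. So the Laurent polynomial is nonzero, and $e^{pw_1},\dots,e^{pw_h}$ are algebraically dependent over $G_{j-1}$. As $G_j$ is algebraic over $G_{j-1}(e^{pw_1},\dots,e^{pw_h})$, we get

$$\operatorname{trdeg}_{G_{j-1}}G_j\le h-1\le(1-\theta)h.$$

If $h=0$, then $G_j=G_{j-1}$. Summing over $j$ proves (11).

Now let $W=Z+pZ$. Since $Z\cap pZ=pZ_0$, we have $\dim_{\mathbb Q}W=2r-r_0$. Choose $z_1,\dots,z_c\in Z$ that form a basis of the complex span of $Z$. This span contains $W$, so

$$\operatorname{trdeg}_{F_0}F_0(W)\le c.$$

Because $p$ is irrational, the $2c$ elements $z_1,\dots,z_c,pz_1,\dots,pz_c$ of $W$ are linearly independent over $\mathbb Q$. Hence $c\le r-r_0/2$.

Apply Proposition 4 to a $\mathbb Q$-basis of $W$. Together with (11), it gives

$$2r-r_0\le\operatorname{trdeg}_{F_0}F_0(W,e^W)\le\Big(r-\frac{r_0}2\Big)+\tau+(1-\theta)(r-r_0).$$

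That is, $\theta r\le\tau-(\tfrac12-\theta)r_0$. Since $\theta\le\frac13$, we obtain $r\le(2d-1)\tau$.

*Step 3: the contradiction.* Steps 1 and 2 force $\tau=r=0$. The core has a two-letter piece $\{s,s'\}$. Since $Z=0$, for at least three colours $i$ we have $v_{is}=\kappa_iv_{is'}$ with $\kappa_i\in\mathbb C$. Equivalently,

$$a_{i,l(s)}-\kappa_ia_{i,l(s')}=\kappa_it_{s'}-t_s.$$

The three left sides are linearly independent over $\mathbb C$. The right sides lie in the span of the two germs $t_s$ and $t_{s'}$. This is impossible. □

We can now prove the main result.

**Theorem 3.** *Let $d\ge2$, let $p>1$ be irrational, and put $m=\frac12d(d+1)(4d+3)$. For every $k$ and almost every $a\in\mathcal A$, the centres $\xi_1,\dots,\xi_k$ are $m$-separating on $[0,1]^d$ for the $\ell_p$ metric.*

*In particular, for $k=d(d+1)(4d+3)+1$ Theorem 1 applies, and every $f:[0,1]^d\to\mathbb R$ has the form*

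$$f(x)=\sum_{i=1}^kg_i\big(\|x-\xi_i\|_p\big),$$

*with $\sup|g_i|\le\sup|f|$ if $f$ is bounded.*

**Proof.** Take $a$ for which there is no core, and let $S\subset[0,1]^d$ be finite. Start with the finite family of all relations, of all colours, among the letters of the points of $S$.

As long as the family is nonempty, it has a piece that occurs as a piece in at most $K-1$ colours. Mark this piece with those colours, and delete every relation of which it is a piece. When the process ends, each piece carries at most $K-1$ marks, and every original relation of colour $i$ has a piece marked $i$.

Let $S_i$ consist of the points $x\in S$ such that no set of one or two letters of $x$ is marked $i$. A point has $\frac12d(d+1)$ such sets. So it is missing from at most $\frac12d(d+1)(K-1)=m$ of the $S_i$.

Suppose that two distinct points $x,x'\in S_i$ have the same distance from $\xi_i$. Cancel their common letters in

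$$\sum_l(x_l+a_{il})^p-\sum_l(x'_l+a_{il})^p=0,$$

and take a minimal nonempty vanishing subsum of what remains. It has terms of both signs, so it is a relation of colour $i$. One of its pieces is marked $i$, and this piece consists either of letters of $x$ or of letters of $x'$. This contradicts the definition of $S_i$.

Hence $\rho_i$ is injective on $S_i$, and (5) holds. Proposition 1 gives the representation. □

By translation and scaling, the cube in Theorem 3 may be replaced by any bounded set, with the centres moved accordingly. Inequality (5) also has a geometric meaning: any $n$ points of the cube have at least $(1-m/k)n$ distinct distances from one of the $k$ fixed centres.

We do not know whether $2d+1$ centres suffice in $\ell_p^d$. The proof gives no information for rational $p$. The next section shows that the theorem is false for $p=2$.

## 5. Obstructions to interpolation with fixed centres

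The following theorem explains three features of Theorems 2 and 3: the metric is not Euclidean, the outer functions are merely bounded, and the domain is bounded. Part (ii) is a form of the Vitushkin–Henkin obstruction [16,17], and we include its short proof for completeness.

**Theorem 4.** *Let $d\ge2$ and $\xi_1,\dots,\xi_k\in\mathbb R^d$.*

(i) *For the Euclidean metric, every nonempty open set contains at most $(k+1)!$ nodes on which some data cannot be interpolated by any function of the form (3).*

(ii) *For the metrics and centres of Theorems 2 and 3, some continuous function on $[0,1]^d$ has no representation (3) with bounded Lebesgue measurable $g_i$.*

(iii) *For a translation-invariant metric and $\Omega=\mathbb R^d$, there is no constant $C$ such that every bounded $f$ has a representation (3) with $\sup|g_i|\le C\sup|f|$.*

**Proof.** (i) Take a plane that meets the open set, and identify it with $\mathbb C$. On this plane $\rho_i$ is a function of $|z-\zeta_i|$, where $\zeta_i$ is the orthogonal projection of $\xi_i$. After discarding repetitions, we may assume that the $\zeta_i$ are distinct. For $w\in\mathbb C$, distinct numbers $\omega_0,\dots,\omega_k$ of modulus one, and a permutation $\pi$ of $\{0,\dots,k\}$, put

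$$z_\pi=\omega_{\pi(0)}^{-1}\Big(w-\sum_{j=1}^k\omega_{\pi(j)}\zeta_j\Big).$$

Then

$$|z_\pi-\zeta_i|=\Big|w-\sum_{1\le j\le k,\ j\ne i}\omega_{\pi(j)}\zeta_j-(\omega_{\pi(0)}+\omega_{\pi(i)})\zeta_i\Big|.$$

This is unchanged when $\pi(0)$ and $\pi(i)$ are exchanged. So every function of the form (3) satisfies $\sum_\pi\operatorname{sgn}(\pi)f(z_\pi)=0$.

It remains to make the $z_\pi$ distinct points of the open set. If $\pi\ne\pi'$ and $\pi(0)=\pi'(0)$, then $z_\pi=z_{\pi'}$ is a nontrivial linear equation in the $\omega_j$. We choose the $\omega_j$ near $1$ so that none of these equations holds. If $\pi(0)\ne\pi'(0)$, then $z_\pi=z_{\pi'}$ for only one value of $w$, and we avoid these values. All the $z_\pi$ are close to $w-\sum_j\zeta_j$, which can be placed in the open set.

(ii) The $\rho_i$ are smooth and have nonzero gradients on the cube. Choose a vector $e$ that is not parallel to any of these gradients at the midpoint of the cube. Near the midpoint, each pair $(\rho_i(x),e\cdot x)$ is part of a coordinate system. Let $\chi\ne0$ be a smooth function supported there. One integration by parts in the coordinate $e\cdot x$ gives

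$$\Big|\int g(\rho_i(x))\,\chi(x)\cos(\lambda e\cdot x)\,dx\Big|\le\frac{C\sup|g|}{\lambda},\qquad\lambda\ge1,$$

for every bounded measurable $g$. If all continuous functions had such representations, the uniform boundedness principle would give

$$\int|\chi(x)\cos(\lambda e\cdot x)|\,dx=O(1/\lambda).$$

But this integral tends to $\frac2\pi\int|\chi|>0$.

(iii) The group generated by the vectors $2\xi_i$ is isomorphic to some $\mathbb Z^r$. Given $\epsilon>0$, a large symmetric box $\Phi$ in this group satisfies $|\Phi\,\triangle\,(\Phi+2\xi_i)|\le\epsilon|\Phi|$ for all $i$. Choose a translate $P$ of $\Phi$ that is disjoint from $-P$. Let $f$ equal $1$ on $P$, $-1$ on $-P$, and $0$ elsewhere.

The map $x\mapsto2\xi_i-x$ preserves $\rho_i$ and sends $P$ to $-P+2\xi_i$. Hence (3) implies

$$2|\Phi|=\sum_{i=1}^k\Big(\sum_{x\in-P+2\xi_i}g_i(\rho_i(x))-\sum_{x\in-P}g_i(\rho_i(x))\Big)\le k\epsilon|\Phi|\max_i\sup|g_i|.$$

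Since $\epsilon$ is arbitrary, no such constant $C$ exists. □
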